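\documentclass[11pt]{article}
\usepackage{a4,amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Sch}{\mathcal{S}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\cl}{cl}
\DeclareMathOperator{\co}{co}
\DeclareMathOperator{\cone}{cone}
\DeclareMathOperator{\inte}{int}
\DeclareMathOperator{\sqri}{sqri}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\pr}{Pr}

\title{A converse to the maximality theorem for monotone bifunctions
on generating convex sets in $\sigma$-finite $L^1$ spaces}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\noindent\textbf{Abstract.}
Bo\c t and Grad proved that a monotone bifunction satisfying the usual
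convexity and semicontinuity assumptions is maximal monotone as soon as its
closed convex domain $C$ has nonempty strong quasi relative interior. We prove
the converse for the sets $C\subseteq L^1(\mu)$, $\mu$ $\sigma$-finite, for
which $C-C$ is absorbing. Each such set with empty interior carries a
continuous, skew-symmetric, concave-convex bifunction whose operator has empty
graph. More generally, consider $L^1(\mu;E)$ with $E$ reflexive, or the
Hermitian predual of a $\sigma$-finite von Neumann algebra, and suppose that
$C-C$ has interior points modulo a weakly compact set. Then all the bifunctions
in question are maximal monotone if and only if $C$ itself has interior points
modulo a weakly compact set. Corresponding results on sums are derived.

\section{Introduction and preliminaries}

An equilibrium problem in the sense of Blum and Oettli \cite{BO} is given by a
monotone bifunction $F$ on a closed convex set $C$. It can be treated as a
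monotone inclusion once the operator $A^F$ attached to $F$ is known to be
maximal monotone. Under the usual assumptions on $F$, this holds in reflexive
spaces (\cite{HK}, see also \cite{IU}). Bo\c t and Grad \cite{BG} used
representative functions to reach arbitrary Banach spaces, under the condition
$\sqri(C)\neq\emptyset$; the link with representative functions was developed
further in \cite{BHP}. Their condition excludes the positive cone of $L^1[0,1]$
and the set of probability densities, and it is not needed for the bifunctions
$f(y)-f(x)$, which produce subdifferentials. So one may hope to weaken it, for
instance to the condition $0\in\sqri(C-C)$ under which the sum rule of
\cite{BG} holds.

We show that in $L^1(\mu)$, with $\mu$ $\sigma$-finite, no improvement is
possible for even one closed convex set $C$ such that $C-C$ is absorbing.
Either $C$ has an interior point, or it carries a continuous skew-symmetric
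saddle function $F$ for which $A^F$ has empty graph (Theorem~\ref{th:scalar}).
This comes from our main result, Theorem~\ref{th:main}. It concerns Bochner
spaces with reflexive range and noncommutative $L^1$ spaces, both in the
$\sigma$-finite case, and sets for which $C-C$ has interior points modulo a
weakly compact set. There, maximality for all $F$ is equivalent to the
existence of a weakly compact $W$ with $\inte(C+W)\neq\emptyset$. In this
setting, then, the two sources of maximality found in \cite{BG}, interiority
and weak compactness, are the only ones. Sums are discussed in the last
section.

The bifunctions are obtained as values of games. These couple, through a convex
constraint, infinitely many copies of the matrix $\sgn(k-l)$, which is familiar
from Wald's game \cite{WA} and from Gossez's skew operator \cite{GO}. Another
failure of maximality outside reflexive spaces, that of Rockafellar's sum
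conjecture, was recently established in \cite{YA,B26}. Those papers construct
particular pairs of operators, whereas here the domain is given in advance, and
we do not use their results.

\subsection{Tools from convex analysis}

Throughout, $X$ is a nontrivial real Banach space with closed unit ball $B$,
$C\subseteq X$ is nonempty, closed and convex, and $C_m=C\cap mB$. The
indicator and the support function of $U\subseteq X$ are $\delta_U$ and
$\sigma_U$. For convex $U$, $\sqri(U)$ consists of the points $x\in U$ for
which $\cone(U-x)$ is a closed linear subspace.

We call $C$ \textit{generating} if $\cone(C-C)=X$. A \textit{disk} is a
nonempty, convex, symmetric, weakly compact subset of $X$. By Krein's theorem
every weakly compact set lies in a disk. A set $U$ is \textit{weakly solid} if
$\inte(U+W)\neq\emptyset$ for some disk $W$. Sets with interior points are
weakly solid, and so are all nonempty subsets of a reflexive space.

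By the \textit{minimax theorem} we mean the following (see \cite{FA}). If $K$
is compact and convex, $S$ is convex, and $H:K\times S\to\R$ is convex and
lower semicontinuous in the first variable and concave in the second, then
$\min_K\sup_S H=\sup_S\min_K H$. We also need some standard facts.

\begin{lemma}\label{le:sets}
Let $0\in C$ and let $W$ be a disk.
\begin{enumerate}
\item[(i)] If $\inte(C+W)=\emptyset$, then for each $\varepsilon>0$ there is
$f\in X^*$ with $\|f\|=1$, $\inf_Cf\geq-\varepsilon$ and
$\sigma_W(f)\leq\varepsilon$.
\item[(ii)] If $C-C+W$ is absorbing, there is $R>0$ such that
$\sup_Bq\leq R(\sup_{C_R}q+\sup_Wq)$ for every continuous seminorm $q$ on $X$.
\item[(iii)] If $\cl(C_m-C_m)$ is a neighborhood of $0$, so is $C_m-C_m$.
Hence $C$ is generating if and only if $0\in\inte(C-C)$.
\item[(iv)] If $C$ is generating and $\inte(C)=\emptyset$, then
$\inte(C+P)=\emptyset$ for every polytope $P$.
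\end{enumerate}
\end{lemma}

\begin{proof}
(i) The closed convex set $C+W$ misses some $z\in\varepsilon B$. Separation
gives $f$ of norm one with $\inf_Cf-\sigma_W(f)\geq\ip fz\geq-\varepsilon$,
and $\inf_Cf\leq0\leq\sigma_W(f)$.

(ii) By Baire's theorem, $\rho B\subseteq\cl(C_m-C_m+W)$ for some $m,\rho>0$.
Take $R=\max\{m,2/\rho\}$.

(iii) If $\rho B\subseteq\cl(C_m-C_m)$, successive approximation writes each
point of $(\rho/2)B$ as $\sum_{i\geq1}2^{-i}(a_i-b_i)$ with $a_i,b_i\in C_m$,
and this sum lies in $C_m-C_m$. The second claim follows by Baire's theorem.

(iv) Write the vertices of $P$ as $\lambda(a_i-b_i)$, $1\leq i\leq r$, with
$\lambda>0$ and $a_i,b_i\in C$. Then
$C+P+\lambda\sum_ib_i\subseteq(1+\lambda r)C$.
\end{proof}

\subsection{Monotone operators and bifunctions}

Operators $X\rightrightarrows X^*$ are identified with their graphs. We put
$c(x,x^*)=\ip{x^*}x$, and for a function $h$ on $X\times X^*$ we write
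$$h^{*\top}(y,y^*)=\sup_{(x,x^*)\in X\times X^*}
\{\ip{y^*}x+\ip{x^*}y-h(x,x^*)\},\qquad (y,y^*)\in X\times X^*.$$

\begin{theorem}\label{th:MS}
{\rm(\cite[Theorem 3.1]{MS}, in the translated form used in \cite{BG})}
Let $h$ be proper and convex, with $h\geq c$ and $h^{*\top}\geq c$ on
$X\times X^*$. If $\sqri(\pr_X(\dom h))\neq\emptyset$, then
$\{h^{*\top}=c\}$ is maximal monotone.
\end{theorem}

A bifunction $F:C\times C\to\R$ is called \textit{admissible} if, for all
$x,y\in C$, one has $F(x,x)=0$ and $F(x,y)+F(y,x)\leq0$, the function
$F(x,\cdot)$ is convex and lower semicontinuous, and $F(\cdot,y)$ is upper
semicontinuous on line segments. Its operator is
$$A^F(x)=\{x^*\in X^*:F(x,y)\geq\ip{x^*}{y-x}\ \ \forall y\in C\},
\qquad x\in C,$$
with $A^F(x)=\emptyset$ for $x\notin C$. One says that $F$ is
\textit{maximal monotone} if $A^F$ is. As in \cite{BG}, set
\begin{align*}
h_F(x,x^*)&=\sup_{y\in C}\{\ip{x^*}y-F(x,y)\}+\delta_C(x),\\
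g_F(x,x^*)&=\sup_{y\in C}\{\ip{x^*}y+F(y,x)\}+\delta_C(x).
\end{align*}

\begin{lemma}\label{le:rep}
{\rm(cf.\ \cite[Section 2]{BG})}
If $F$ is admissible, the convex hull $h$ of $h_F$ is proper,
$h\geq h^{*\top}=g_F\geq c$, $\pr_X(\dom h)=C$ and $\{g_F=c\}=A^F$.
\end{lemma}

\begin{proof}
For $x\in C$, $h_F(x,\cdot)$ is the conjugate of the proper, convex and lower
semicontinuous function $F(x,\cdot)+\delta_C$. This gives $\pr_X(\dom h)=C$
and $h^{*\top}=h_F^{*\top}=g_F$. By monotonicity $h_F\geq g_F\geq c$, and
$g_F$ is convex, so $h\geq g_F$. The last assertion is Minty's lemma
\cite[Lemma 3]{BO}: for $x\in C$, one has $x^*\in A^F(x)$ exactly when
$F(y,x)\leq\ip{x^*}{x-y}$ for all $y\in C$.
\end{proof}

Finally, we call $F:C\times C\to\R$ \textit{singular} if it is continuous,
$F(x,y)=-F(y,x)$ for all $x,y\in C$, each $F(x,\cdot)$ is convex, and
$A^F(x)=\emptyset$ for all $x$. A singular bifunction is admissible, concave in
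its first variable, and not maximal monotone. All these notions are invariant
under translations of $C$.

\section{Constructing singular bifunctions}

In this section $X$ is an arbitrary Banach space. The construction starts from
two data.
\begin{itemize}
\item For each $j\geq1$, a weak$^*$ null sequence $(t_{j,k})_{k>j}$ in $X^*$.
We put $t_{j,\infty}=0$ and
$\tau_{j,m}(x)=\sup_{k\geq m}|\ip{t_{j,k}}x|$, so that $\tau_{j,m}(x)\to0$ as
$m\to\infty$.
\item A seminorm $N$ on the finitely supported real sequences, with
$N(a)\leq N(b)$ whenever $|a|\leq|b|$, and $N(e_j)\leq1$ for the unit vectors
$e_j$.
\end{itemize}
A \textit{schedule} is an array $\xi=(\xi_{j,k})$ of nonnegative numbers,
indexed by $j\geq1$ and $j<k\leq\infty$, whose rows sum to $1$ and which has
only finitely many nonzero entries with $k<\infty$. Put
$$p_j^n(\xi)=\sum_{n<k<\infty}\xi_{j,k}\quad(j\leq n),\qquad
p^n(\xi)=(p_1^n(\xi),\dots,p_n^n(\xi),0,\dots).$$
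One may think of job $j$ as arriving at time $j$, and as being either completed
at time $k$ or declined ($k=\infty$). Then $p^n(\xi)$ is the work in progress
at time $n$. Let
$$\Sch=\{\xi:\xi\text{ is a schedule and }N(p^n(\xi))\leq2\ \ \forall n\}.$$
This set is convex, and it contains the schedule declining all jobs. For
$\xi,\zeta\in\Sch$ and $y\in X$ define
\begin{gather*}
L_j(\xi,y)=\sum_k\xi_{j,k}\ip{t_{j,k}}y,\qquad L(\xi,y)=\sum_jL_j(\xi,y),\\
V(\xi,\zeta)=\sum_j2^{-j}\sum_{k,l}\xi_{j,k}\zeta_{j,l}\sgn(k-l),
\end{gather*}
where $\sgn(\infty-\infty)=0$. The function $V$ is affine in each variable and
skew-symmetric, and $|V|\leq1$. We assume that there are continuous functions
$\theta_J:C\to[0,+\infty)$, $J\geq0$, tending pointwise to $0$, such that
\begin{equation}\label{eq:tail}
\sum_{j>J}L_j(\xi,y)\geq-\theta_J(y)\qquad\forall\xi\in\Sch,\ y\in C,\ J\geq0.
\end{equation}
Under this assumption we consider
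\begin{equation}\label{eq:F}
F(x,y)=\sup_{\zeta\in\Sch}\inf_{\xi\in\Sch}
\{L(\xi,x)-L(\zeta,y)+V(\xi,\zeta)\},\qquad x,y\in C.
\end{equation}

\begin{lemma}\label{le:game}
The function $F$ is real-valued, continuous and skew-symmetric on $C\times C$,
and convex in its second variable.
\end{lemma}

\begin{proof}
Say that passing from a set of schedules to a subset \textit{costs at most
$\alpha$ at $x$} if for each $\xi$ in the set there is $\xi'$ in the subset
with
$$L(\xi',x)+V(\xi',\zeta)\leq L(\xi,x)+V(\xi,\zeta)+\alpha
\qquad\forall\zeta\in\Sch.$$
Suppose the cost is at most $\alpha$ at $x$ and at most $\beta$ at $y$. Since
$V$ is skew-symmetric, restricting both variables in \eqref{eq:F} then changes
the $\sup\inf$, and also the $\inf\sup$, by at most $\alpha+\beta$.

Let $\Sch_J$ consist of the elements of $\Sch$ declining all jobs $j>J$.
Declining a job does not increase any $p^n$. So, by \eqref{eq:tail}, passing
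from $\Sch$ to $\Sch_J$ costs at most $\theta_J(x)+2^{1-J}$ at $x$.

For $m>J$, let $\Sch_{J,m}$ consist of the $\xi\in\Sch_J$ with $\xi_{j,k}=0$
for $m<k<\infty$. Moving the mass from these positions to $m$ increases neither
$p^n(\xi)$ nor $V(\xi,\zeta)$. So passing from $\Sch_J$ to $\Sch_{J,m}$ costs
at most $2\sum_{j\leq J}\tau_{j,m}(x)$ at $x$.

On the compact convex set $\Sch_{J,m}$, the $\sup\inf$ and the $\inf\sup$ are
finite and equal. Letting $m\to\infty$, the same holds on $\Sch_J$; call the
common value $F_J(x,y)$. Letting $J\to\infty$, it holds on $\Sch$, and
$$|F(x,y)-F_J(x,y)|\leq\theta_J(x)+\theta_J(y)+2^{2-J}.$$
Each $F_J$ is Lipschitz, because weak$^*$ null sequences are bounded. The
right-hand side is continuous and tends pointwise to $0$, so $F$ is continuous.
Interchanging $\sup$ and $\inf$ in \eqref{eq:F} gives $F(x,y)=-F(y,x)$.
Finally, $F(x,\cdot)$ is a supremum of affine functions.
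\end{proof}

The next statement says that an element of $A^F$ produces a limiting schedule
in which accepted jobs are eventually completed, and a job is declined only for
lack of capacity.

\begin{lemma}\label{le:net}
Let $x^*\in A^F(x)$. Then there is a net $(\zeta^\alpha)$ in $\Sch$ for which
all the limits $p^n=\lim_\alpha p^n(\zeta^\alpha)$ exist and
\begin{enumerate}
\item[(i)] $\limsup_\alpha L(\zeta^\alpha,y)\leq1+\ip{x^*}{x-y}$ for all
$y\in C$;
\item[(ii)] $\lim_{n\to\infty}p_j^n=0$ for all $j$;
\item[(iii)] if $N(p^n)<1$ for all $n\geq j$, then $p_j^j=1$.
\end{enumerate}
\end{lemma}

\begin{proof}
The function $\psi(\zeta)=\inf_{\xi\in\Sch}\{L(\xi,x)+V(\xi,\zeta)\}$ is
concave on $\Sch$. It satisfies $\psi\geq-\theta_0(x)-1$, and $\psi\leq1$
because $\xi$ may decline all jobs. Let $\alpha=(Z,\varepsilon)$, where
$Z\subseteq C$ is finite, $x\in Z$ and $\varepsilon>0$. For all $y\in\co Z$,
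$$\sup_{\zeta\in\Sch}\{\psi(\zeta)-L(\zeta,y)-\ip{x^*}{y-x}\}\geq0.$$
The minimax theorem therefore provides $\zeta^\alpha\in\Sch$ with
$$\psi(\zeta^\alpha)-L(\zeta^\alpha,y)\geq\ip{x^*}{y-x}-\varepsilon
\qquad\forall y\in Z.$$
Direct the indices by increasing $Z$ and decreasing $\varepsilon$. By
Tychonoff's theorem, we may pass to a subnet along which all
$p_j^n(\zeta^\alpha)$ converge. Since $\psi\leq1$, (i) holds. The choice $y=x$
gives
\begin{equation}\label{eq:dev}
-V(\xi,\zeta^\alpha)\leq L(\xi,x)-L(\zeta^\alpha,x)+\varepsilon
\qquad\forall\xi\in\Sch.
\end{equation}

(ii) Fix $n>j$ and write $\zeta=\zeta^\alpha$, $a=p_j^n(\zeta)$. Let
$\xi\in\Sch$ arise from $\zeta$ by moving, in row $j$, the mass at the
positions $n<k<\infty$ to $n$. As $V(\zeta,\zeta)=0$,
$$V(\xi,\zeta)=2^{-j}\sum_{n<k<\infty}\sum_l\zeta_{j,k}\zeta_{j,l}
\big(\sgn(n-l)-\sgn(k-l)\big)\leq-2^{-j}a^2.$$
Indeed, all terms of the double sum are nonpositive, and those with
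$n<l<\infty$ add up to $-a^2$. In the limit, \eqref{eq:dev} yields
$2^{-j}(p_j^n)^2\leq2\tau_{j,n}(x)$, which proves (ii).

(iii) Fix $m>j$ and write $\zeta=\zeta^\alpha$,
$a=\zeta_{j,\infty}=1-p_j^j(\zeta)$. Let $\xi$ arise from $\zeta$ by moving
this mass from $\infty$ to $m$. This adds $ae_j$ to $p^n(\zeta)$ for
$j\leq n<m$ and leaves the other $p^n(\zeta)$ unchanged. For these finitely
many $n$ we eventually have $N(p^n(\zeta^\alpha))<1$, so eventually
$\xi\in\Sch$. Moreover
$$V(\xi,\zeta)=2^{-j}a\sum_l\zeta_{j,l}\big(\sgn(m-l)-\sgn(\infty-l)\big)
\leq-2^{-j}a^2.$$
In the limit, \eqref{eq:dev} yields $2^{-j}(1-p_j^j)^2\leq\tau_{j,m}(x)$. Now
let $m\to\infty$.
\end{proof}

Taking $N=0$ already gives an obstruction that is valid in every Banach space.

\begin{theorem}\label{th:obstruction}
Let $(g_k)$ be a weak$^*$ null sequence in $X^*$ with
$\liminf_k\inf_Cg_k\geq0$. Suppose there are a bounded set $D\subseteq C$ and
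$\gamma>0$ such that $\sup_Dg\geq\gamma$ for all $g\in\co\{g_k:k\geq1\}$. Then
$C$ carries a singular bifunction.
\end{theorem}

\begin{proof}
Passing to a subsequence, we may assume $g_k\geq-4^{-k}$ on $C$. Take
$t_{j,k}=2^jg_k$ and $N=0$. Then $L_j\geq-2^{-j}$ on $\Sch\times C$, so
\eqref{eq:tail} holds with $\theta_J=2^{-J}$. Let $F$ be given by \eqref{eq:F},
suppose that $x^*\in A^F(x)$, and apply Lemma~\ref{le:net}.

For finite $k$, the entries $\zeta^\alpha_{j,k}$ converge to
$\lambda_{j,k}=p_j^{k-1}-p_j^k$. By (ii) and (iii),
$\sum_{j<k<\infty}\lambda_{j,k}=1$. Hence row $j$ converges in the $\ell^1$
norm, and $L_j(\zeta^\alpha,y)\to2^j\ip{\bar g_j}y$, where
$\bar g_j=\sum_k\lambda_{j,k}g_k$ lies in the norm closure of $\co\{g_k\}$. The
other rows contribute at least $-1$ to $L$, so (i) gives
$$2^j\ip{\bar g_j}y\leq2+\ip{x^*}{x-y}\qquad\forall y\in C.$$
Taking the supremum over $D$ shows that $2^j\gamma$ is bounded in $j$, which is
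absurd. In view of Lemma~\ref{le:game}, $F$ is singular.
\end{proof}

\begin{remark}
Theorem~\ref{th:obstruction} applies to the positive cone of $L^1[0,1]$ and to
the set of probability densities, with $g_k=1_{[0,1/k]}$. It also applies to
the positive cone of $c_0$, with the coordinate functionals. By Mazur's lemma,
however, it never applies to a weakly null sequence $(g_k)$. The capacity
constraint serves to overcome this.
\end{remark}

Let $(f_j)$ be a sequence of norm-one elements of $X^*$, and put
\begin{equation}\label{eq:N}
N(a)=\sup_{v\in B}\sum_j|a_j|\,|\ip{f_j}v|.
\end{equation}
This seminorm has the required properties, and $\|\sum_ja_jf_j\|\leq N(a)$. We
call $(f_j)$ \textit{splittable} if there are weak$^*$ null sequences
$(t_{j,k})_{k>j}$ and continuous seminorms $r_J$ on $X$, tending pointwise to
$0$, such that, with $N$ as in \eqref{eq:N},
\begin{equation}\label{eq:split}
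\Big|\sum_{j>J}\big(p_j^j(\xi)\ip{f_j}y-L_j(\xi,y)\big)\Big|\leq r_J(y)
\qquad\forall\xi\in\Sch,\ y\in X,\ J\geq0.
\end{equation}

\begin{proposition}\label{pr:key}
Let $0\in C$ and let $W$ be a disk such that $C-C+W$ is absorbing. Suppose that
a splittable sequence $(f_j)$ satisfies $\inf_Cf_j\geq-4^{-j}$ and
$\sigma_W(f_j)\leq4^{-j}$ for all $j$. Then $C$ carries a singular bifunction.
\end{proposition}

\begin{proof}
By \eqref{eq:split}, condition \eqref{eq:tail} holds with
$\theta_J=2^{-J}+r_J$. If the bifunction \eqref{eq:F} is singular, we are done.
Otherwise Lemma~\ref{le:net} applies, and we use it to verify the hypotheses of
Theorem~\ref{th:obstruction}. Put $\eta_j=p_j^j$ and
$$q_J(v)=\sum_{j>J}\eta_j|\ip{f_j}v|,\qquad v\in X,\ J\geq0.$$
For $y\in C$ we have
\begin{equation}\label{eq:abs}
|\ip{f_j}y|\leq\ip{f_j}y+2\cdot4^{-j}.
\end{equation}
Together with \eqref{eq:split}, this gives
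$$\sum_jp_j^j(\zeta^\alpha)|\ip{f_j}y|\leq L(\zeta^\alpha,y)+r_0(y)+1.$$
Passing to the limit in the finite partial sums and using
Lemma~\ref{le:net}(i), we see that $q_0$ is finite on $C$. It is also finite on
$W$, hence on the linear span of $C\cup W$, which is $X$. Being finite lower
semicontinuous seminorms on a Banach space, the $q_J$ are continuous.

We claim that
\begin{equation}\label{eq:big}
\sup_Bq_J\geq1\qquad\forall J.
\end{equation}
Suppose that $\sup_Bq_J<1$. Since $p_j^n\leq\eta_j$, Lemma~\ref{le:net}(ii)
gives
$$N(p^n)\leq\sum_{j\leq J}p_j^n+\sup_Bq_J<1$$
for all large $n$. By Lemma~\ref{le:net}(iii), $\eta_j=1$ for some $j>J$. But
then $\sup_Bq_J\geq\|f_j\|=1$, a contradiction.

Define $g_k\in X^*$ by $\ip{g_k}v=\sum_{j>k}\eta_j\ip{f_j}v$. This sequence is
weak$^*$ null, and $g_k\geq-4^{-k}$ on $C$. With $R$ as in
Lemma~\ref{le:sets}(ii), \eqref{eq:big} yields $\sup_{C_R}q_J\geq1/R-4^{-J}$.
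For $k_0\leq k\leq J$ and $y\in C$, \eqref{eq:abs} gives
$$\ip{g_k}y\geq q_k(y)-4^{-k}\geq q_J(y)-4^{-k_0}.$$
Thus $\sup_{C_R}g\geq1/R-2\cdot4^{-k_0}$ for every $g\in\co\{g_k:k\geq k_0\}$.
For large $k_0$ this bound is positive, and Theorem~\ref{th:obstruction}
applies.
\end{proof}

\section{Necessary and sufficient conditions for maximality}

We first give a sufficient condition that holds in every Banach space. The
proof uses a partial infimal convolution of representative functions, in the
spirit of \cite{SZ}.

\begin{theorem}\label{th:suff}
If $\sqri(C+W)\neq\emptyset$ for some disk $W$, in particular if $C$ is weakly
solid, then every admissible bifunction on $C$ is maximal monotone.
\end{theorem}

\begin{proof}
Let $F$ be admissible and let $(z,z^*)$ be monotonically related to $A^F$.
Replacing $F(x,y)$ by $F(x,y)-\ip{z^*}{y-x}$, we may assume $z^*=0$. With $h$
as in Lemma~\ref{le:rep}, put
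$$h_W(x,x^*)=\inf_{w\in W}h(x-w,x^*)+\sigma_W(x^*).$$
This function is proper and convex, $h_W\geq c$, and $\pr_X(\dom h_W)=C+W$. The
minimax theorem on the weakly compact set $W$ gives
\begin{align*}
h_W^{*\top}(y,y^*)
&=\sigma_W(y^*)+\sup_{(x,x^*)\in\dom h}\ \min_{w\in W}
\{\ip{y^*}x+\ip{x^*}{y-w}-h(x,x^*)\}\\
&=\sigma_W(y^*)+\min_{w\in W}g_F(y-w,y^*)\ \geq\ \ip{y^*}y.
\end{align*}
By Theorem~\ref{th:MS}, the set on which equality holds is maximal monotone.
This set is
$$T=\{(x+w,x^*):x^*\in A^F(x),\ w\in W,\ \ip{x^*}w=\sigma_W(x^*)\}.$$
For every $w'\in W$, the pair $(z+w',0)$ is monotonically related to $T$, and
so belongs to $T$. Therefore $z+W\subseteq Z+W$, where
$Z=\{x:0\in A^F(x)\}=\{x:g_F(x,0)\leq0\}$ is closed and convex. Taking support
functions and cancelling the finite function $\sigma_W$, we obtain $z\in Z$.
\end{proof}

\begin{remark}
For $W=\{0\}$ this is the theorem of \cite{BG} quoted in the introduction. For
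reflexive $X$ and $W=B$ it is \cite[Proposition 3.1]{HK}. The cone
$\{x\in L^1([0,1];\ell^2):\int_0^1x\in\ell^2_+\}$ is covered by neither of
these, but it is weakly solid: take for $W$ the constant functions of norm at
most one.
\end{remark}

For the converse we consider two families of spaces, each with a distinguished
disk $W_0$. We refer to \cite{DU} and \cite{TA} for their basic properties.
\begin{enumerate}
\item[(A)] $X=L^1(\mu;E)$, where $\mu$ is $\sigma$-finite and $E$ is reflexive.
After an isometric change of density we assume that $\mu$ is a probability.
Then $X^*=L^\infty(\mu;E^*)$. Let $W_0=\{x:\|x(\cdot)\|_E\leq1\text{ a.e.}\}$.
This set is weakly compact in the reflexive space $L^2(\mu;E)$, hence in $X$,
and $\sigma_{W_0}(f)=\int\|f(\cdot)\|\,d\mu$.
\item[(B)] $X$ is the space of Hermitian normal functionals on a
$\sigma$-finite von Neumann algebra $M$, that is, one with a faithful normal
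state $\varphi$. An example is the self-adjoint trace class on a separable
Hilbert space. Here $X^*$ is the self-adjoint part of $M$. Let $W_0$ be the
image of the unit ball of $X^*$ under the weak$^*$-to-weak continuous map
$a\mapsto\operatorname{Re}\varphi(a\,\cdot)$. Then
$\varphi(f^2)\leq\sigma_{W_0}(f)$ whenever $\|f\|\leq1$.
\end{enumerate}
In case (B), the proof below adapts two familiar devices: the noncommutative
Egorov theorem (see \cite[Section II.4]{TA}) and approximate block
tridiagonalization.

\begin{lemma}\label{le:split}
In the cases {\rm(A)} and {\rm(B)}, every sequence $(f_j)$ of norm-one elements
of $X^*$ with $\sigma_{W_0}(f_j)\to0$ has a splittable subsequence.
\end{lemma}

\begin{proof}
We shall take $t_{j,k}=T_kf_j$ for suitable linear maps $T_k:X^*\to X^*$. Let
$\xi\in\Sch$ and $J\geq0$. Since
$f_j-T_kf_j=f_j-T_jf_j+\sum_{n=j}^{k-1}(T_n-T_{n+1})f_j$, the functional
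evaluated at $y$ in \eqref{eq:split} is the finite sum
\begin{equation}\label{eq:abel}
\sum_{j>J}p_j^j(\xi)(f_j-T_jf_j)+\sum_{n>J}(T_n-T_{n+1})u_n,
\qquad u_n=\sum_{J<j\leq n}p_j^n(\xi)f_j.
\end{equation}
Here $\|u_n\|\leq N(p^n(\xi))\leq2$.

\smallskip
(A) Pass to a subsequence with $\int\|f_j(\cdot)\|\,d\mu\leq4^{-j}$. The sets
$$\Omega_n=\bigcup_{j\geq n}\{\|f_j(\cdot)\|>2^{-j}\}$$
decrease, and $\mu(\Omega_n)\leq2^{1-n}$. Let $T_k$ be multiplication by
$1_{\Omega_k}$. Then $(T_kf_j)_k$ is weak$^*$ null and
$\|f_j-T_jf_j\|\leq2^{-j}$. The terms of the second sum in \eqref{eq:abel} have
disjoint supports contained in $\Omega_{J+1}$. Hence \eqref{eq:split} holds
with $r_J(y)=2^{-J}\|y\|+2\|1_{\Omega_{J+1}}y\|$.

\smallskip
(B) Enumerate the finite products of the $f_j$ as $w_1=1,w_2,\dots$, and put
$b_j=\sum_i2^{-i}w_i^*f_j^2w_i$. Since $\varphi(f_j^2)\to0$ and $\varphi$ is
faithful and normal, the bounded sequence $(f_j)$ tends to $0$
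$\sigma$-strongly. So $\varphi(b_j)\to0$. Keeping the list $(w_i)$, pass to a
subsequence with $\varphi(b_j)\leq4^{-j}$.

Let $d_m$ be the strong limit, as $n\to\infty$, of the decreasing sequence
$(1+\sum_{j=m}^n2^jb_j)^{-1}$. Then $0\leq d_m\leq1$. As $(1+a)^{-1}\geq1-a$
for $a\geq0$, we have $\varphi(1-d_m)\leq2^{1-m}$. For $j\geq m$ we have
$d_m\leq(1+2^jb_j)^{-1}$, and therefore
$$\|f_jw_id_m^{1/2}\|^2\leq2^i\|d_m^{1/2}b_jd_m^{1/2}\|
=2^i\|b_j^{1/2}d_mb_j^{1/2}\|\leq2^{i-j}.$$
It follows that $s=\sum_{i,m}2^{-i-m}w_id_mw_i^*$ satisfies $\|f_js\|\to0$.

Let $Q(\varepsilon)$ be the spectral projection of $s$ for $[0,\varepsilon]$.
From $w_id_mw_i^*\leq2^{i+m}s$ we get
$$\|Q(\varepsilon)w_id_m^{1/2}\|^2\leq2^{i+m}\varepsilon.$$
For $\varepsilon=0$ and $i=1$ this gives $Q(0)\leq1-d_m$ for all $m$. Thus
$\varphi(Q(0))=0$, and $Q(\varepsilon)\downarrow0$ as $\varepsilon\downarrow0$.
Since each $f_jw_i$ occurs in the list $(w_i)$, the same estimate gives
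$\|Q(\varepsilon)f_js\|\to0$ as $\varepsilon\downarrow0$, for each $j$. Note
also that $\|a(1-Q(\varepsilon))\|\leq\|as\|/\varepsilon$ for $a\in M$. We can
therefore choose, alternately, numbers $\varepsilon_n\downarrow0$ and the terms
of a further subsequence so that $Q_n=Q(\varepsilon_n)$ satisfies
\begin{equation}\label{eq:tri}
\|f_n(1-Q_n)\|\leq4^{-n},\qquad
\|Q_{n+1}f_j(1-Q_n)\|\leq4^{-n}\quad(j\leq n).
\end{equation}

Put $T_ka=Q_kaQ_k$ and $\rho_k(y)=\sup_{\|a\|\leq1}|\ip{T_ka}y|$. If
$y=y_+-y_-$ is the Jordan decomposition, then
$\rho_k(y)\leq(y_++y_-)(Q_k)\to0$. In particular $(T_kf_j)_k$ is weak$^*$ null.
By \eqref{eq:tri}, $\|f_j-T_jf_j\|\leq2\cdot4^{-j}\leq2^{-j}$. With
$\Delta_n=Q_n-Q_{n+1}$ and $S_n=Q_n-Q_{n+2}$,
$$(T_n-T_{n+1})u_n=\big(S_nu_nS_n-\Delta_{n+1}u_n\Delta_{n+1}\big)
+\big(\Delta_nu_nQ_{n+2}+Q_{n+2}u_n\Delta_n\big).$$
By \eqref{eq:tri}, the second bracket has norm at most
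$2n\,4^{-n-1}\leq2^{-n}$. The first has norm at most $4$ and lies in
$S_nMS_n$. The projections $S_n$ with indices of the same parity are mutually
orthogonal. So the sum of the first brackets over $n>J$ has norm at most $8$,
and it lies in $Q_{J+1}MQ_{J+1}$. Hence \eqref{eq:split} holds with
$r_J(y)=2^{1-J}\|y\|+8\rho_{J+1}(y)$.
\end{proof}

We can now prove the main statement.

\begin{theorem}\label{th:main}
Let $X$ be as in {\rm(A)} or {\rm(B)}, and let $C\subseteq X$ be a nonempty
closed convex set such that $C-C$ is weakly solid. The following are
equivalent.
\begin{enumerate}
\item[(i)] $C$ is weakly solid.
\item[(ii)] Every admissible bifunction on $C$ is maximal monotone.
\item[(iii)] $C$ carries no singular bifunction.
\end{enumerate}
\end{theorem}

\begin{proof}
Theorem~\ref{th:suff} gives (i)$\Rightarrow$(ii), and (ii)$\Rightarrow$(iii) is
clear. Assume (iii), translate so that $0\in C$, and let $W$ be any disk with
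$\inte(C-C+W)\neq\emptyset$. The set $C-C+W$ is convex and symmetric, hence
absorbing. We show that
\begin{equation}\label{eq:solid}
\inte(C+W+W_0)\neq\emptyset.
\end{equation}
Otherwise Lemma~\ref{le:sets}(i) provides norm-one functionals $f_j$ with
$\inf_Cf_j\geq-4^{-j}$ and $\sigma_W(f_j)+\sigma_{W_0}(f_j)\leq4^{-j}$. These
bounds are inherited by subsequences, so by Lemma~\ref{le:split} we may take
$(f_j)$ splittable. Then Proposition~\ref{pr:key} contradicts (iii).
\end{proof}

For generating sets in a scalar $L^1$ space, the weakly compact set can be
removed. The same conclusion holds in separable spaces whose dual has the
\textit{Schur property} (weakly null sequences are norm null), such as $c_0$.

\begin{theorem}\label{th:scalar}
Let $X=L^1(\mu)$ with $\mu$ $\sigma$-finite, or let $X$ be separable and $X^*$
have the Schur property. For a generating closed convex set $C\subseteq X$, the
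following are equivalent.
\begin{enumerate}
\item[(i)] $\inte(C)\neq\emptyset$.
\item[(ii)] Every admissible bifunction on $C$ is maximal monotone.
\item[(iii)] $C$ carries no singular bifunction.
\end{enumerate}
\end{theorem}

\begin{proof}
Only (iii)$\Rightarrow$(i) needs proof. Assume (iii), $0\in C$ and
$\inte(C)=\emptyset$. By Lemma~\ref{le:sets}(iv) and (i), for any finite set
$Z_j\subseteq X$ there is $f_j\in X^*$ with
\begin{equation}\label{eq:fin}
\|f_j\|=1,\qquad\inf_Cf_j\geq-4^{-j},\qquad
|\ip{f_j}v|\leq4^{-j}\quad\forall v\in Z_j.
\end{equation}

In the Schur case, let $Z_j$ consist of the first $j$ terms of a dense
sequence. Then $(f_j)$ is weak$^*$ null but not weakly null. Along a
subsequence we thus have $\ip{x^{**}}{f_j}\geq\gamma>0$ for some
$x^{**}\in X^{**}$ of norm one, so that all convex combinations $g$ have norm
at least $\gamma$. Lemma~\ref{le:sets}(ii) with $W=\{0\}$ gives
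$\sup_{C_R}|g|\geq\gamma/R$. After dropping finitely many terms we have
$g\geq-\gamma/(2R)$ on $C$, and so $\sup_{C_R}g\geq\gamma/R$. Now
Theorem~\ref{th:obstruction} contradicts (iii).

In the $L^1$ case we use an argument of Grothendieck \cite{GR}. Take $\mu$ to
be a probability. By Lemma~\ref{le:sets}(iii), \eqref{eq:solid} holds with
$W=\{0\}$, say $z+\rho B\subseteq C+W_0$ with $\rho>0$. Consequently
\begin{equation}\label{eq:gro}
\rho\|f\|_\infty\leq\|f\|_2+\ip fz-\inf_Cf\qquad\forall f\in L^\infty(\mu).
\end{equation}
Choose the $f_j$ in \eqref{eq:fin} successively, with
$Z_j=\{z,f_1,\dots,f_{j-1}\}$. Let $a$ be finitely supported with
$\sum_ja_j^2\leq1$. Then $\|\sum_ja_jf_j\|_2^2\leq1+2\sum_jj4^{-j}\leq4$. If
$a\geq0$, \eqref{eq:gro} gives $\|\sum_ja_jf_j\|_\infty\leq3/\rho$. For
arbitrary signs we get the bound $6/\rho$. Letting $a$ run through the rational
sequences, we obtain $\sum_jf_j^2\leq36/\rho^2$ almost everywhere. Hence
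$\|f_j\|_2\to0$. But \eqref{eq:gro} gives $\rho\leq\|f_j\|_2+2\cdot4^{-j}$, a
contradiction.
\end{proof}

\begin{remark}
If $F$ is singular, then $h_F=g_F$. By Lemma~\ref{le:rep} this is a proper,
convex and lower semicontinuous function with $\pr_X(\dom h_F)=C$ and
$h_F=h_F^{*\top}>c$ everywhere. So, for the spaces and sets of
Theorem~\ref{th:scalar}, the hypothesis on the domain in Theorem~\ref{th:MS}
cannot be weakened either.
\end{remark}

\begin{remark}
Let $C$ be a generating closed convex set with empty interior in any separable
Banach space $X$, and let $\pi:\ell^1\to X$ be a bounded linear surjection.
Then $\pi^{-1}(C)$ is generating and has empty interior, so it carries a
singular bifunction. Thus, among generating sets in separable spaces,
$\inte(C)\neq\emptyset$ is the weakest sufficient condition for maximality that
passes to preimages under such surjections.
\end{remark}

\begin{remark}
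The assumption on $C-C$ in Theorem~\ref{th:main} cannot simply be dropped. A
singleton in $L^1[0,1]$ satisfies (ii) and is not weakly solid. We do not have
a characterization covering all closed convex sets, nor one covering all Banach
spaces.
\end{remark}

\section{Sums of monotone bifunctions}

It is shown in \cite[Section 3]{BG}, in any Banach space, that
$A^F+A^G=A^{F+G}$ for admissible $F$ and $G$ when $0\in\sqri(C-C)$. That paper
closes by asking what should be added to this condition to obtain the
maximality of the sum. We address the version of the question in which the
bifunctions are admissible and the hypotheses concern $C$ alone. Say that $C$
has the \textit{sum property} if $A^F+A^G$ is maximal monotone for all
admissible $F$ and $G$ on $C$. The maximality of $F$ and $G$ is not assumed
here.

\begin{proposition}\label{pr:sum}
In any Banach space, $C$ has the sum property if and only if $0\in\sqri(C-C)$
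and every admissible bifunction on $C$ is maximal monotone.
\end{proposition}

\begin{proof}
Sufficiency follows from the quoted equality, since $F+G$ is admissible.
Conversely, assume the sum property. As $A^F+A^0=A^F$, every admissible $F$ is
maximal monotone. Let $0\in C$, and suppose that the linear space $\cone(C-C)$
differs from its closure $Y$.

By Lemma~\ref{le:sets}(iii), no set $\cl(C_m-C_m)$ is a neighborhood of $0$ in
$Y$. By separation, there are functionals that are arbitrarily small on $C_m$
and have arbitrarily large norm on $Y$. Since $\cone(C-C)$ is dense in $Y$, we
can choose successively $g_j\in X^*$ and $v_j=a_j-b_j\neq0$, with
$a_j,b_j\in C$, such that
$$\sup_{C_j}|g_j|\leq2^{-j},\qquad
|\ip{g_j}{v_i}|\leq2^{-j}\|v_i\|\ \ (i<j),\qquad
\ip{g_1+\dots+g_j}{v_j}\geq j\|v_j\|.$$
The series $\ell=\sum_jg_j$ converges uniformly on bounded subsets of $C$, so
$\ell$ is affine and continuous on $C$. Put $\lambda_j=2^{-j}/(1+\|b_j\|)$ and
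$\bar x=\sum_j\lambda_jb_j$. Then $\bar x$ and all $\bar x+\lambda_jv_j$ belong
to $C$, and
$$\ell(\bar x+\lambda_jv_j)-\ell(\bar x)\geq(j-1)\|\lambda_jv_j\|.$$
The bifunctions $F(x,y)=\ell(x)-\ell(y)$ and $G=-F$ are admissible, and the
last inequality shows that $A^F(\bar x)=\emptyset$. So $A^F+A^G$ is contained
in the monotone operator $A^0$ and misses its element $(\bar x,0)$. This
contradicts the sum property.
\end{proof}

\begin{theorem}\label{th:sum}
Let $C\subseteq X$ be nonempty, closed and convex.
\begin{enumerate}
\item[(i)] Let $X$ be as in {\rm(A)} or {\rm(B)}, and let $C$ lie in no closed
affine hyperplane. Then $C$ has the sum property if and only if it is
generating and weakly solid.
\item[(ii)] Let $X=L^1(\mu)$ with $\mu$ $\sigma$-finite, and let $C$ lie in no
closed affine hyperplane. Then $C$ has the sum property if and only if
$\inte(C)\neq\emptyset$.
\item[(iii)] Let $X=c_0$. Then $C$ has the sum property if and only if
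$\sqri(C)\neq\emptyset$.
\end{enumerate}
\end{theorem}

\begin{proof}
In (i) and (ii) the space $\cone(C-C)$ is dense, so $0\in\sqri(C-C)$ means that
$C$ is generating. These two statements therefore follow from
Proposition~\ref{pr:sum}, Lemma~\ref{le:sets}(iii) and Theorems~\ref{th:main}
and~\ref{th:scalar}.

In (iii), $\sqri(C)\neq\emptyset$ implies $0\in\sqri(C-C)$, and sufficiency
follows from Theorem~\ref{th:suff} and Proposition~\ref{pr:sum}. Conversely,
let $C$ have the sum property. We may assume $0\in C\neq\{0\}$. By
Proposition~\ref{pr:sum}, $Y=\cone(C-C)$ is a closed subspace of $c_0$, and $C$
carries no singular bifunction. By restriction of functionals, it carries none
as a subset of $Y$ either. The dual of every closed subspace of $c_0$ has the
Schur property (see \cite{DI}). Theorem~\ref{th:scalar} now shows that $C$ has
an interior point in $Y$, and such a point belongs to $\sqri(C)$.
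\end{proof}

\end{document}
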